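# Exact $L_1$ Minimum Energy Estimation, with a Two-Filter Solution for a Class of Positive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-horizon $L_1$ minimum energy estimation problem posed by Gurpegui Ramón for positive linear systems. Its noise bounds constrain the state, and we show that the Luenberger observer proposed for it is optimal only when it respects these constraints. For arbitrary systems and all consistent data, duality gives the exact minimum.

Our main result concerns networks with point sensors, nonpositive process weights at the measured nodes, and parameters that satisfy a set of sparse linear inequalities. For these networks we construct an estimate whose measured components are minima of a forward and a backward observer. It is computed by a contraction whose rate does not depend on the horizon. It always gives a lower bound on the energy, and it is the unique minimizer whenever it is admissible. We give sufficient conditions for admissibility. In a model of rapidly sampled uniform noise acting on the measured nodes, the new estimate is optimal with probability tending to one, and the earlier observer with probability tending to zero.

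## 1 Introduction

A minimum energy estimator explains a measured output by the cheapest disturbances that could have produced it [2]. Gurpegui Ramón [1] recently formulated this principle for positive systems with a linear cost. In that model the measurement noise bounds the process disturbance, and the state bounds the noise. Building on explicit solutions of linear-cost regulator problems such as [3], the main theorem of [1] asserts that a Luenberger observer is optimal. Its gain is sparse and comes from a backward differential equation that does not involve the measurements.

Once the output $y$ is fixed, however, the noise bounds become the state constraints $y/2\le Cx\le y$. The verification argument in [1] does not check that the proposed trajectory satisfies them, and a scalar example shows that it need not. The theorem is correct for outputs generated by its own optimal disturbance. For other outputs it gives only a lower bound.

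Constraints are a known obstacle to explicit solutions. Capacity constraints on positive networks are handled in [4] by a suboptimal feedback and model predictive control. Constrained minimum energy estimation with quadratic cost is studied in [5] through the cost-to-come function. Positive and interval observers [6, 7] bound the state, but do not minimize the disturbance energy.

Our contributions are the following.

- **C1.** For arbitrary systems and all consistent data we determine the minimum energy, and we characterize when the formula of [1] attains it (Section 3.1).
- **C2.** For networks with point sensors that satisfy Assumption 2, we construct a two-filter estimate. It is the unique minimizer whenever it is admissible. Within this class it covers every case in which the formula of [1] is correct (Section 3.2).
- **C3.** We give structural conditions that imply Assumption 2, and a family of networks on which its threshold is sharp (Section 3.3).
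- **C4.** Under the same assumptions we bound the error for every admissible disturbance, give conditions for admissibility, and show that distant measurements have exponentially small influence (Section 3.4).

C1 applies classical duality for state constraints [8, 9]. The main contribution is C2, which draws on several earlier ideas. Forward and backward filters are combined linearly in the smoother of Fraser and Potter [10]. Taking the minimum of forward and backward extremal curves is familiar from scalar time-optimal path following [11]. Coupling scalar reflections by a contraction follows Harrison and Reiman [12]. Certain finite-dimensional complementarity problems are known to be solvable by a linear program [13, 14].

A coupled network need not have a greatest admissible trajectory, so the scalar argument does not prove optimality here. We replace it by an inequality that weighs the gains of a competing trajectory at some nodes against its losses at their neighbors.

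### 1.1 Notation

Inequalities, absolute values and the parts $z^\pm=\max(\pm z,0)$ are elementwise. The vector of ones is $\mathbb 1$, row $i$ of $H$ is $H_i$, and $\operatorname{sign}(0)=[-1,1]$. For a bounded vector function $z$, the vector $\langle z\rangle$ has entries $\sup_t|z_i(t)|$. Integrals without limits are over $[-T,0]$.

A matrix $M$ is Metzler if its off-diagonal entries are nonnegative, and then $e^{Mt}\ge0$ for $t\ge0$. A Metzler matrix is Hurwitz if and only if $M^\top\alpha<0$ for some $\alpha>0$. In that case its principal submatrices are Hurwitz too [15].

## 2 Problem Set Up

Consider the system
$$\dot x=Ax+Bu+w,\qquad y=Cx+v, \tag{1}$$
with $C\in\mathbb R^{m\times n}_+$, and the disturbance bounds
$$|w|\le Hv,\qquad 0\le v\le Cx, \tag{2}$$
with $H\in\mathbb R_+^{n\times m}$.

A *record* is a pair $(u,y)$ of bounded measurable signals on $[-T,0]$. Given a record, each Lipschitz curve $x$ determines $w$ and $v$ through (1). The curve is *admissible* if (2) holds almost everywhere and $x(-T)$ equals a prescribed vector $x_0$. The record is *consistent* if an admissible curve exists. Admissible curves are nonnegative when $A-HC$ is Metzler, $x_0\ge0$ and $Bu\ge0$.

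**Problem 1** ([1]). Given $\psi\in\mathbb R^n$, $\theta\in\mathbb R^m$ and a record, find the minimum $J^*$ over admissible curves of
$$J(x)=\int(\psi^\top w+\theta^\top v)\,dt .$$

With $r=A^\top\psi+C^\top\theta$, the energy of an admissible curve is
$$J(x)=\psi^\top(x(0)-x_0)+\int(\theta^\top y-\psi^\top Bu-r^\top x)\,dt. \tag{3}$$

Define the envelopes
$$a(t)=\tfrac12\lim_{\delta\downarrow0}\operatorname*{ess\,sup}_{|s-t|<\delta}y(s),\qquad b(t)=\lim_{\delta\downarrow0}\operatorname*{ess\,inf}_{|s-t|<\delta}y(s).$$
Then $a$ is upper semicontinuous and $b$ is lower semicontinuous. At Lebesgue points of $y$ we have $a\ge y/2$ and $b\le y$. For continuous $x$, the bounds $0\le v\le Cx$ hold almost everywhere if and only if $a\le Cx\le b$ everywhere.

Theorem 1 of [1] uses the equations
$$-\dot q=f(q):=A^\top q+C^\top\theta-C^\top H^\top|\psi-q|,\qquad q(0)=0, \tag{4}$$
$$\dot{\bar x}=A\bar x+Bu+L(t)(y-C\bar x),\qquad L(t)\in-\operatorname{diag}(\operatorname{sign}(\psi-q(t)))H, \tag{5}$$
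with $\bar x(-T)=\chi\le x_0$. It asserts that $w=L(t)v$ is optimal and that $J^*$ equals
$$J_0:=q(-T)^\top(\chi-x_0)+J(\bar x).$$

**Example 1.** Let $n=m=1$, $A=B=\psi=0$, $C=H=\theta=1$, $x_0=\chi=4$ and $T=\ln18$. These parameters satisfy the assumptions of [1]. Write $\tau=t+T$, and let $y=7$ for $\tau<\ln6$ and $y=5$ afterwards. The record is consistent, since $x\equiv4$ is admissible.

Here $q=1-e^t$ and $L=1$. The observer (5) reaches $6.5$ at $\tau=\ln6$ and ends at $5.5$, so $J_0=3/2$. Its noise is negative for $\tau>\ln6$, so it is not admissible. We show in Section 3.2 that $J^*=3$.

## 3 Main Results

### 3.1 Arbitrary Systems

The state constraints add a forcing term to (4). For a finite $\mathbb R^m$-valued measure $\mu$ with Jordan decomposition $\mu^+-\mu^-$, let $q_\mu$ solve
$$q_\mu(t)=\int_t^0f(q_\mu(s))\,ds+C^\top\mu([t,0]).$$
A unique bounded solution exists because $f$ is globally Lipschitz. Set
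$$\Phi(\mu)=-q_\mu(-T)^\top x_0+\int\big[(\theta-H^\top|\psi-q_\mu|)^\top y-q_\mu^\top Bu\big]dt+\int a^\top d\mu^+-\int b^\top d\mu^- .$$

**Theorem 1.** *For every consistent record the following hold.*

*(i) The minimum in Problem 1 is attained, and $J^*=\sup_\mu\Phi(\mu)$.*

*(ii) If some admissible curve satisfies $a+\delta\mathbb 1\le Cx\le b-\delta\mathbb 1$ with $\delta>0$, the supremum is attained. Whenever $\mu$ attains it, every minimizer solves (5) with $q_\mu$ in place of $q$.*

*(iii) $J_0=\Phi(0)\le J^*$. Equality holds if and only if some solution of (4)–(5) starting at $x_0$ is admissible.*

*Proof.* Let $\sigma=\psi-q_\mu$. For any Lipschitz curve $x$, Fubini's theorem gives
$$\int q_\mu^\top\dot x\,dt=\int x^\top f(q_\mu)\,dt+\int(Cx)^\top d\mu-q_\mu(-T)^\top x(-T).$$
Substituting (1) yields
$$\begin{aligned}J(x)-\Phi(\mu)={}&q_\mu(-T)^\top(x_0-x(-T))+\int(\sigma^\top w+|\sigma|^\top Hv)\,dt\\&+\int(Cx-a)^\top d\mu^++\int(b-Cx)^\top d\mu^-.\end{aligned} \tag{6}$$
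For admissible $x$ the first term is zero and the others are nonnegative, so $\Phi(\mu)\le J^*$. The second term then vanishes exactly when $w=L(t)v$ for a gain $L(t)\in-\operatorname{diag}(\operatorname{sign}\sigma(t))H$. This proves the last claim of (ii). Taking $\mu=0$ and $x=\bar x$ in (6) gives $J_0=\Phi(0)$, and (iii) follows.

For (i), the set $\mathcal U=\{(w,v):|w|\le Hv,\ 0\le v\le y/2\}$ is convex and weakly compact in $L_2$. Let $x$ be the state generated by $w$ from $x_0$. Admissibility is the additional weakly closed condition $v=y-Cx$, so the minimum is attained.

Minimum and supremum can be exchanged for a separately affine and continuous function when the minimization is over a compact convex set [16]. Hence
$$J^*=\sup_{\kappa\in L_2}\min_{\mathcal U}\int\big[\psi^\top w+\theta^\top v+\kappa^\top(y-Cx-v)\big]dt.$$
Given $\kappa$, solve $-\dot q=A^\top q+C^\top\kappa$ with $q(0)=0$, and put $\varphi=\kappa-\theta+H^\top|\psi-q|$. Then $q=q_\mu$ for $d\mu=\varphi\,dt$. Integrate by parts and minimize pointwise, first in $w$ and then in $v$. The inner minimum equals
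$$-q(-T)^\top x_0+\int\big[(\theta-H^\top|\psi-q|)^\top y-q^\top Bu+\tfrac12y^\top\varphi^+-y^\top\varphi^-\big]dt.$$
This is at most $\Phi(\mu)$, which proves (i).

Finally, apply (6) to the curve in (ii). It shows that a maximizing sequence $\mu_N$ has bounded total variation. Along a subsequence, $\mu_N^+$ and $\mu_N^-$ converge weakly. Let $\mu$ be the difference of the limits.

Then $\mu_N([t,0])\to\mu([t,0])$ at $t=-T$ and at all but countably many other $t$. By Gronwall's inequality, $q_{\mu_N}\to q_\mu$ boundedly at these points. Semicontinuity bounds the upper limit of the last two terms of $\Phi(\mu_N)$ by their values at the two limit measures. Cancelling the common part of those measures cannot decrease the result, since $a\le b$. Thus $\Phi(\mu)\ge J^*$. ∎

### 3.2 The Two-Filter Estimator

Theorem 1 leaves an optimization over measures. We now use positivity to avoid it.

**Assumption 1.** The matrix $A-HC$ is Metzler and, after the nodes are reordered, $C=[I_m\ \ 0]$.

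The index $j\le m$ denotes a measured node and $k>m$ an unmeasured one. Choose a sign $d_k\in\{-1,1\}$ for each $k$, and a look-ahead $\ell\in(0,\infty]$. Let $L^{\mathrm f}$ have rows $H_j$ and $d_kH_k$, and let $L^{\mathrm b}$ have rows $-H_j$ and $d_kH_k$. Define
$$P=A-L^{\mathrm f}C,\qquad Q=A-L^{\mathrm b}C,\qquad g_j=\int_0^\ell e^{-Q_{jj}\tau}d\tau .$$
Both matrices are Metzler, and their unmeasured rows agree. Let $\tilde Q$ be $Q$ with the entries $Q_{jj}$, $j\le m$, replaced by zero.

**Assumption 2.** All $P_{ii}$ are negative, all $g_j$ are finite, and there are $\alpha,\beta\in\mathbb R^n$ and $c>0$ such that

- (a) $\tilde Q^\top\beta+c\mathbb 1\le r\le-P^\top\alpha-c\mathbb 1$;
- (b) $0\le-\psi_j\le\alpha_j$ and $\beta_j=|P_{jj}|g_j\alpha_j$ for $j\le m$;
- (c) $-\psi_k\in[-\beta_k,\alpha_k]$ for $k>m$, and if $H_k\ne0$ then $d_kp\ge0$ for all $p$ in this interval.

For fixed $d$ and $\ell$, this is checked by a linear program in $2n+1$ unknowns with the sparsity of the network. It involves neither the record nor $T$.

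From now on, the initial value of any measured node with $\psi_j=0$ may be left unknown in the definition of admissibility. Formula (3) remains valid. Where $x_j(-T)$ is prescribed, we replace $b_j(-T)$ by $\min\{b_j(-T),x_{0,j}\}$. The function $b_j$ remains lower semicontinuous, and admissible curves still satisfy $x_j\le b_j$.

Given a bounded Borel function $z:[-T,0]\to\mathbb R^n$, let $Z_j(\cdot,s)$ be the solution through $Z_j(s,s)=b_j(s)$ of
$$\partial_tZ_j=\begin{cases}P_{jj}Z_j+\sum_{i\ne j}P_{ji}z_i+(Bu+Hy)_j,&t>s,\\ Q_{jj}Z_j+\sum_{i\ne j}Q_{ji}z_i+(Bu-Hy)_j,&t<s.\end{cases} \tag{7}$$
These are scalar Luenberger observers restarted from the measurement at time $s$. One runs forward with gain $H_j$, and the other runs backward with gain $-H_j$. Define
$$\mathcal T(z)_j(t)=\min_{-T\le s\le\min\{0,\,t+\ell\}}Z_j(t,s). \tag{8}$$
Since $Z_j$ is lower semicontinuous, the minimum is attained and is lower semicontinuous in $t$. For unmeasured nodes, let $\mathcal T(z)_k$ solve
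$$\dot Z=P_{kk}Z+\sum_{i\ne k}P_{ki}z_i+(Bu+L^{\mathrm f}y)_k,\qquad Z(-T)=x_{0,k}.$$

**Theorem 2.** *Under Assumptions 1 and 2, the following hold for every record.*

*(i) The map $\mathcal T$ has a unique bounded fixed point $\hat x$. Its iterates converge to $\hat x$ uniformly, at a geometric rate independent of $T$ and of the record.*

*(ii) Let $\hat J$ be the right-hand side of (3) evaluated at $\hat x$. Every admissible curve satisfies*
$$J(x)\ \ge\ \hat J+c\int\mathbb 1^\top|x-\hat x|\,dt. \tag{9}$$

*(iii) The curve $\hat x$ is admissible if and only if it has the prescribed initial values, $2C\hat x\ge y$ almost everywhere, and, with $z=\hat x$ in (7),*
$$\hat x_j(t)\le Z_j(t,s)\quad\text{whenever } s>t+\ell. \tag{10}$$
*In that case $\hat x$ is the unique minimizer and $J^*=\hat J$. Its disturbances satisfy $\hat w_k=d_k(H\hat v)_k$. Almost everywhere, $\hat w_j=(H\hat v)_j$ where (8) is attained at some $s<t$, and $\hat w_j=-(H\hat v)_j$ where it is attained at some $s>t$.*

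*(iv) If all initial values are prescribed and $J_0=J^*$, then $\hat x$ is admissible. It then equals the observer (5) started at $x_0$, whose gain is $L^{\mathrm f}$.*

**Remark 1.** In (iii), the minimizer is a Luenberger observer with the sparsity of $H$, but its switching times depend on later measurements in the window. Condition (10) is void for $\ell=\infty$. Applied to the true state, (9) bounds the $L_1$ estimation error under every admissible disturbance.

**Remark 2.** If $Y$ is any solution of the first equation in (7), then $Z_j(t,s)=Y(t)+e^{P_{jj}(t-s)}(b_j-Y)(s)$ for $s\le t$. The forward part of (8) is therefore a running minimum, and the backward part is likewise a minimum over a sliding window. One application of $\mathcal T$ needs only sparse products, scalar integrations and these minima.

The proof rests on the following lemma. Let $K\ge0$ have zero diagonal and off-diagonal entries
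$$K_{ji}=\frac{P_{ji}}{|P_{jj}|}+g_jQ_{ji},\qquad K_{ki}=\frac{P_{ki}}{|P_{kk}|}.$$

**Lemma 3.** *Let Assumptions 1 and 2 hold.*

*(a) We have $\langle\mathcal Tz-\mathcal Tz'\rangle\le K\langle z-z'\rangle$, and $K^\top\pi\le\pi-2c\mathbb 1$ for some $\pi>0$. In particular, $K$ has spectral radius less than one.*

*(b) Let $x$ be admissible and $e=x-z$. For $s\le t$ and for $s\ge t$, respectively,*
$$Z_j(t,s)-x_j(t)=e^{P_{jj}(t-s)}(b_j-x_j)(s)+\int_s^te^{P_{jj}(t-\tau)}\Big[(Hv-w)_j-\sum_{i\ne j}P_{ji}e_i\Big]d\tau, \tag{11}$$
$$Z_j(t,s)-x_j(t)=e^{-Q_{jj}(s-t)}(b_j-x_j)(s)+\int_t^se^{-Q_{jj}(\tau-t)}\big[(Hv+w)_j+(\tilde Qe)_j\big]d\tau. \tag{12}$$

*Proof.* Two minima differ by at most the largest difference of their terms. The first inequality in (a) then follows by variation of constants, because the kernels have integrals at most $1/|P_{ii}|$ and $g_j$.

Put $\pi_j=|P_{jj}|\alpha_j$ and $\pi_k=|P_{kk}|(\alpha_k+\beta_k)$, which are nonnegative. Assumption 2 gives
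$$K^\top\pi-\pi=P^\top\alpha+\tilde Q^\top\beta\le-2c\mathbb 1,$$
and hence $\pi>0$.

For (b), write (1) in the two forms
$$\dot x_j=(Px+Bu+Hy)_j-(Hv-w)_j=(Qx+Bu-Hy)_j+(Hv+w)_j,$$
subtract them from (7), and integrate. ∎

*Proof of Theorem 2.* (i) By Lemma 3(a), $\mathcal T$ contracts the complete space of bounded Borel functions with norm $\pi^\top\langle z\rangle$. The contraction factor is at most $1-2c/\max_i\pi_i$.

(ii) Let $e=x-\hat x$ and $E^\pm=\int e^\pm dt$. We claim that every node satisfies
$$-\psi_ie_i(0)\le\alpha_i(PE^+)_i+\beta_i(\tilde QE^-)_i. \tag{13}$$

Consider first a measured node. Use (11) or (12) with $z=\hat x$ and a minimizing $s$ in (8). The left-hand side is then $-e_j(t)$. Since $b_j-x_j\ge0$ and $Hv\pm w\ge0$, we obtain $e_j^+\le F+G$, where
$$F(t)=\int_{-T}^te^{P_{jj}(t-\tau)}\sum_{i\ne j}P_{ji}e_i^+\,d\tau,\qquad G(t)=\int_t^{\min\{0,t+\ell\}}e^{-Q_{jj}(\tau-t)}(\tilde Qe^-)_j\,d\tau .$$
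We have $G(0)=0$, $\int G\le g_j(\tilde QE^-)_j$ and $\int F\ge E_j^+-\int G$. As $P_{jj}<0$,
$$e_j^+(0)\le F(0)=P_{jj}\int F\,dt+\sum_{i\ne j}P_{ji}E_i^+\le(PE^+)_j+|P_{jj}|g_j(\tilde QE^-)_j .$$
By Assumption 2(b), $-\psi_je_j(0)\le\alpha_je_j^+(0)$, and (13) follows.

At an unmeasured node,
$$\dot e_k=(Pe)_k+w_k-d_k(Hv)_k,\qquad e_k(-T)=0.$$
Consider
$$V=\alpha_ke_k^++\beta_ke_k^-=\max_{p\in[-\beta_k,\alpha_k]}p\,e_k .$$
This function is Lipschitz, and almost everywhere $\dot V=p\,\dot e_k$ with $p$ a maximizer. Assumption 2(c) and (2) give $p\,(w_k-d_k(Hv)_k)\le0$. Moreover, $p\,e_i\le\alpha_ke_i^++\beta_ke_i^-$ for every $i$, with equality for $i=k$. Since $P$ is Metzler,
$$\dot V\le\alpha_k(Pe^+)_k+\beta_k(Pe^-)_k.$$
Integrating, and using $-\psi_ke_k(0)\le V(0)$ and $P_k=\tilde Q_k$, gives (13).

Now sum (13) over all nodes and apply Assumption 2(a):
$$\psi^\top e(0)\ge(r+c\mathbb 1)^\top E^+-(r-c\mathbb 1)^\top E^- .$$
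By (3), $J(x)-\hat J=\psi^\top e(0)-r^\top(E^+-E^-)$. This proves (9).

(iii) Suppose $\hat x$ is admissible. The first two conditions hold by definition, and (12) with $x=z=\hat x$ gives (10).

Conversely, (10) implies that $\hat x_j$ is the minimum of $Z_j(\cdot,s)$ over all $s\in[-T,0]$. These functions are uniformly Lipschitz, so $\hat x$ is Lipschitz. The choice $s=t$ gives $\hat x_j\le b_j$, so $\hat v\ge0$ almost everywhere.

Let $t$ be an interior Lebesgue point of $u$ and $y$ at which $\hat x$ is differentiable and $\hat v(t)\ge0$. Let $s$ attain (8). The curve $Z_j(\cdot,s)$ touches $\hat x_j$ from above at $t$.

- If $s<t$, the derivatives agree, and (7) gives $\hat w_j=(H\hat v)_j$.
- If $s>t$, the same argument gives $\hat w_j=-(H\hat v)_j$.
- If $s=t$, the right derivatives give $\hat w_j\le(H\hat v)_j$ and the left derivatives give $\hat w_j\ge-(H\hat v)_j$.

Also $\hat w_k=d_k(H\hat v)_k$ by construction, so $|\hat w|\le H\hat v$. The other two conditions in (iii) supply the initial values and $\hat v\le C\hat x$. Thus $\hat x$ is admissible, and (9) gives optimality and uniqueness.

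(iv) Solve $-\dot p=r+P^\top p$ with $p(0)=-\psi$. Let $\underline p_j=0$ and $\underline p_k=-\beta_k$. Assumption 2 gives $\underline p\le p(0)\le\alpha$ and
$$r+P^\top\underline p\ge r-\tilde Q^\top\beta\ge c\mathbb 1,\qquad r+P^\top\alpha\le-c\mathbb 1.$$
Since $P$ is Metzler, $\underline p<p(t)<\alpha$ for $t<0$. Hence $p_j>0$, and $d_kp_k>0$ whenever $H_k\ne0$. It follows that $q=p+\psi$ solves (4), and that $L^{\mathrm f}$ is the only gain in (5) for $t<0$.

By Theorem 1(iii), the observer $\bar x$ with this gain and initial state $x_0$ is admissible. Take $x=z=\bar x$ in (11) and (12). They give $Z_j(t,s)\ge\bar x_j(t)$, with equality at $s=-T$. Therefore $\mathcal T\bar x=\bar x$, and $\bar x=\hat x$. ∎

**Example 1, continued.** Assumption 2 holds with $\ell=\infty$, $\alpha=\beta=2$ and $c=1$. Formula (8) gives
$$\hat x=7-\max\{3e^{-\tau},e^{\tau}/3\}\quad(\tau\le\ln6),\qquad \hat x=5\quad(\tau\ge\ln6).$$
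This curve is admissible, so $J^*=\hat J=3$. The gain changes from $1$ to $-1$ at $\tau=\ln3$, ahead of the drop in $y$.

### 3.3 Feasibility of the Linear Inequalities

In [1], a system is called $H$-detectable if $A-LC$ is Hurwitz for some $|L|\le H$. Under Assumption 1 this means that $A-HC$ is Hurwitz, because $A-LC\ge A-HC$. It forces the block $A_u$ of $A$ on the unmeasured nodes to be Hurwitz. For suitable weights, these properties lead to Assumption 2.

**Proposition 4.** *Let Assumption 1 hold. Suppose $\theta>H^\top|\psi|$, $\psi_j=0$ for $j\le m$, and $\psi_k\ne0$ for each $k>m$ with $H_k\ne0$. Take $d_k=-1$ if $\psi_k>0$, and $d_k=1$ otherwise.*

*(i) If $\psi\le0$ and $A-HC$ is Hurwitz, Assumption 2 holds for all sufficiently small $\ell>0$.*

*(ii) If $A_u$ is Hurwitz, Assumption 2 holds with $\ell=\infty$ once all $H_{jj}$ are sufficiently large, the other parameters being fixed.*

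*Proof.* Put $\vartheta=\theta-H^\top|\psi|$, $\alpha=\alpha'-\psi$ and $\beta=\beta'+\psi$. Condition (a) holds for some $c>0$ exactly when
$$P^\top\alpha'<-C^\top\vartheta,\qquad \tilde Q^\top\beta'<C^\top\vartheta. \tag{14}$$
We take $\alpha',\beta'\ge0$ and $\beta_j'=|P_{jj}|g_j\alpha'_j$, so that (b) holds. Condition (c) then concerns only nodes with $H_k\ne0$. It requires $\beta_k'\le|\psi_k|$ if $\psi_k<0$, and $\alpha_k'\le\psi_k$ if $\psi_k>0$.

In both cases $A_u$ is Hurwitz. Choose a vector $\eta$, zero at measured nodes and positive elsewhere, with $(P^\top\eta)_k<0$ for $k>m$. Scale it so that $(P^\top\eta)_j<\vartheta_j$ for $j\le m$, and $\eta_k\le|\psi_k|$ whenever $H_k\ne0$. Set $\beta'_k=\eta_k$. Since $\tilde Q^\top\eta=P^\top\eta$, the second inequality in (14) holds when all $\beta'_j$ are small.

In case (i), $P=A-HC$ is Hurwitz, so some $\alpha'>0$ satisfies the first inequality. Moreover, $\beta'_j\to0$ as $\ell\to0$.

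In case (ii), take $\alpha'_k=\eta_k$ and $\alpha'_j=2\vartheta_j/|P_{jj}|$, so that $\beta'_j=2\vartheta_j/Q_{jj}$. Both $\alpha'_j$ and $\beta'_j$ tend to zero as $H_{jj}\to\infty$. Consequently $P^\top\alpha'\to P^\top\eta-2C^\top\vartheta<-C^\top\vartheta$. ∎

The next example shows that the threshold in Assumption 2 cannot be raised in general.

**Example 2.** Let $\lambda>0$ and
$$A=\begin{bmatrix}0&0\\ \lambda&0\end{bmatrix},\qquad B=C=H=I,\qquad\psi=0,\qquad\theta=\mathbb 1,$$
with only $x_1(-T)$ prescribed. Condition (a) reads $\alpha_2>1$, $\alpha_1>1+\lambda\alpha_2$ and $\lambda(1-e^{-\ell})\alpha_2<1$. Thus Assumption 2 holds if and only if $\lambda(1-e^{-\ell})<1$.

Suppose instead that $\lambda(1-e^{-\ell})>1$, and choose a finite $T\le\ell$ with $\lambda(1-e^{-T})>1$. Take the record generated by
$$x\equiv(T+2)\mathbb 1,\qquad v=(1,-t),\qquad w=(1,t),\qquad u=-Ax-w.$$
By (11) and (12), whose derivation does not use Assumption 2, $x$ is an admissible fixed point of $\mathcal T$. The minimum in (8) is attained at $s=-T$ for node 1 and at $s=0$ for node 2.

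For $0<\delta<T$, let
$$\xi_1(t)=-(t+\delta)^+,\qquad \xi_2(t)=\lambda\int_t^0e^{t-\tau}|\xi_1(\tau)|\,d\tau .$$
For small $\varepsilon>0$, the curve $x+\varepsilon\xi$ has $|w_1|\le1\le v_1$, $-w_2=v_2\ge0$ and noise below the state, so it is admissible. Its energy differs from $J(x)$ by
$$\varepsilon\int|\xi_1(\tau)|\big[1-\lambda(1-e^{-(\tau+T)})\big]d\tau,$$
which is negative for small $\delta$. The admissible fixed point is therefore not optimal.

### 3.4 Admissibility and Robustness

Theorem 2(iii) is an *a posteriori* test. The next theorem gives *a priori* conditions in terms of the signals that generated the record.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let $x$ be admissible with disturbances $w,v$. Put $\bar e=(I-K)^{-1}\nu$, where*
$$\nu_j=\sup_t\min_{s\le t}\Big[(b_j-x_j)(s)+2\int_s^t(Hv)_j\,d\tau\Big]\le\|v_j\|_\infty,\qquad \nu_k=\frac{2\|(Hv)_k\|_\infty}{|P_{kk}|}.$$
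*Then $|\hat x(t)-x(t)|\le\bar e$ for all $t$. Define also*
$$R_j(t,s)=\int_t^se^{-Q_{jj}(\tau-t)}\big[(Hv+w)_j-(\tilde Q\bar e)_j\big]d\tau .$$
*The curve $\hat x$ is admissible, and hence is the unique minimizer, if every measured node satisfies*

1. *$x_j-v_j\ge2(K\bar e)_j$ almost everywhere;*
2. *$R_j(-T,s)\ge0$ for all $s$, in case $x_j(-T)$ is prescribed;*
3. *$R_j(t,s)\ge\bar e_j$ whenever $s>t+\ell$.*

**Remark 3.** If $\ell=\infty$ and the measured initial values are unknown, only condition 1 remains. The estimate is then exact for every admissible process disturbance and every noise signal whose peak is below a fixed fraction of the smallest measured state. This fraction does not depend on $T$.

*Proof.* Equations (11) and (12) with $z=x$ give $0\le\mathcal T(x)_j-x_j\le\nu_j$. Variation of constants gives $|\mathcal T(x)_k-x_k|\le\nu_k$. By Lemma 3(a),
$$\langle\hat x-x\rangle\le K\langle\hat x-x\rangle+\nu,$$
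and the error bound follows because $(I-K)^{-1}\ge0$.

We now check the three requirements of Theorem 2(iii). First,
$$\hat x_j\ge\mathcal T(x)_j-(K\bar e)_j\ge x_j-(K\bar e)_j,$$
so condition 1 gives $2\hat x_j\ge x_j+v_j=y_j$. Next, (12) with $z=\hat x$ gives $Z_j(t,s)\ge x_j(t)+R_j(t,s)$ for $s\ge t$. Condition 2 thus yields $x_{0,j}\le\hat x_j(-T)\le b_j(-T)\le x_{0,j}$. Condition 3 yields $Z_j(t,s)\ge x_j(t)+\bar e_j\ge\hat x_j(t)$, which is (10). ∎

The following corollary compares the two estimators under rapidly varying noise. By Proposition 4(i), it applies to every $H$-detectable network satisfying Assumption 1 with the stated pattern of $H$, when $\psi=0$ and $\theta>0$.

**Corollary 6.** *Let Assumptions 1 and 2 hold, with $H_{jj}>0$ for $j\le m$ and $H_k=0$ for $k>m$. Fix $T$, an input with $Bu\ge0$, and a fully prescribed $x_0>0$. Generate the record by $v_j=\xi_jx_j$ and $w_j=\zeta_j(Hv)_j$. Here the pairs $(\xi_j,\zeta_j)$ are constant on successive intervals of length $h$, with independent values uniform on $[0,\frac12]\times[-1,1]$.*

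*Then, as $h\to0$, $\langle\hat x-x\rangle\to0$ in probability. With probability tending to one, $\hat x$ is the unique minimizer and*
$$J_0<J^*=\hat J.$$

*Proof.* The true state obeys a linear equation whose Metzler matrix lies between $A-HC$ and $A+HC$. Its entries therefore stay between two positive deterministic constants, and it is admissible.

Fix $\delta>0$. With probability tending to one, every interval of length $\delta$ contains a holding interval on which $\xi_j\le\delta$. For $t\le-T+\delta$ we may use $s=-T$ in the definition of $\nu_j$. Hence $\nu_j$ is at most a constant multiple of $\delta$. Since $\nu_k=0$, we get $\bar e\to0$ in probability. Condition 1 of Theorem 5 then holds with probability tending to one, because $x_j-v_j\ge x_j/2$.

The kernel in $R_j$ lies between two positive constants, and $(Hv+w)_j$ is at least a positive constant times $(1+\zeta_j)\xi_j$. The average of the latter over $[-T,s]$ is at least the infimum of the sample means of an infinite i.i.d. sequence of positive variables. This infimum is almost surely positive by the strong law of large numbers, and its law does not depend on $h$. Thus condition 2 holds with probability tending to one.

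If $\ell<T$, apply the weak law on a fixed partition of mesh at most $\ell/2$. With probability tending to one, the integral of $(Hv+w)_j$ over every interval of length $\ell$ exceeds a fixed positive constant. Together with $\bar e\to0$, this gives condition 3.

Finally, let $\bar x$ be the observer with gain $L^{\mathrm f}=H$ started at $x_0$. Then
$$\tfrac{d}{dt}(\bar x-x)=P(\bar x-x)+Hv-w.$$
With probability tending to one, $\int(Hv-w)_j\,dt$ exceeds a fixed positive constant, and therefore so does $\sup_t\|\bar x-x\|$. Thus $\bar x\ne\hat x$ with probability tending to one. Theorems 2(iv) and 1(iii) give $J_0<J^*$. ∎

Although $\hat x(t)$ uses later measurements, their influence decays exponentially.

**Proposition 7.** *Under Assumptions 1 and 2 there are $\gamma,M>0$, independent of $T$, such that any two records with the same initial data satisfy*
$$\|\hat x(t_0)-\hat x'(t_0)\|\le M\operatorname*{ess\,sup}_s\,e^{-\gamma|t_0-s|}\big(\|y-y'\|+\|u-u'\|\big)(s)$$
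*for every $t_0$.*

*Proof.* Let $\Delta$ denote the essential supremum, and put $W(t)=e^{-\gamma|t_0-t|}$. Then $W(t)\le e^{\gamma|t-s|}W(s)$, and continuity of $W$ gives $W|b_j-b'_j|\le\Delta$.

Form $K_\gamma$ from $K$ by replacing $|P_{ii}|$ with $|P_{ii}|-\gamma$ and $g_j$ with $\int_0^\ell e^{(\gamma-Q_{jj})\tau}d\tau$. For small $\gamma$ its spectral radius is below one. The estimate in Lemma 3(a), with the weight $W$ inserted, gives
$$\langle W(\hat x-\hat x')\rangle\le K_\gamma\langle W(\hat x-\hat x')\rangle+M'\Delta\mathbb 1,$$
where $M'$ is independent of $T$. Apply $(I-K_\gamma)^{-1}\ge0$ and evaluate at $t_0$. ∎

## 4 Example: Irrigation Network

Consider the line network of [1] with an even number $n$ of sections. Here $A_{ii}=-0.8$, $A_{i,i\pm1}=0.5$, and the odd sections carry gauges. We keep $\theta=2\cdot\mathbb 1$. At each ungauged section we keep $\psi_k=1$ and the coupling $0.5$ to the preceding gauge. At each gauged section we change the parameters to $\psi_j=0$ and a coupling of $5.2$ to its own gauge.

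Choose $d_k=-1$ and $\ell=\infty$. Then $P_{jj}=-6$ and $Q_{jj}=4.4$, and the interior ungauged rows of $P$ have entries $(1,-0.8,0.5)$. Take
$$(\alpha_j,\beta_j)=(0.44,\,0.6),\qquad(\alpha_k,\beta_k)=(-0.32,\,1.9).$$

| Section | $\tilde Q^\top\beta$ | $r$ | $-P^\top\alpha$ |
|---|---|---|---|
| first | $1.9$ | $2.5$ | $2.96$ |
| other gauged | $2.85$ | $3$ | $3.12$ |
| interior ungauged | $-0.92$ | $-0.8$ | $-0.696$ |
| last | $-1.22$ | $-0.8$ | $-0.476$ |

Assumption 2 holds with $c=0.1$ for every even $n$. The row sums of $K$ are at most $0.394$ at gauged sections and $1.875$ elsewhere, and $K$ only links sections of different types. Two applications of $\mathcal T$ therefore multiply the largest iteration error by at most $0.74$, for every $n$ and $T$.

Let $\bar v$ be the peak noise. The vector with entries $5.8\bar v$ at gauged sections and $12.125\bar v$ elsewhere satisfies $z\ge Kz+\nu$. It therefore bounds $\bar e$, and $(K\bar e)_j\le4.8\bar v$. Suppose the initial gauged volumes are unknown and the true gauged volumes stay above $11\bar v$. By Theorem 5, $\hat x$ is then the unique minimum energy trajectory for every admissible process disturbance.

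## 5 Conclusions

The formula of [1] is the value at $\mu=0$ of a dual problem that gives the exact minimum for every consistent record. Under Assumptions 1 and 2, the fixed point of the forward and backward observers is the unique minimizer whenever it is admissible. It retains the Luenberger structure and the sparsity of $H$, and it solves records on which the formula of [1] fails.

The explicit solution does not cover all of Problem 1. Assumption 2 excludes weights for which the gain in (4)–(5) itself switches, including the original irrigation parameters of [1]. Sensors that aggregate several states, and records that fail the test in Theorem 2(iii), are also left to the implicit solution of Theorem 1. Explicit solutions for these cases remain open.

## References

[1] A. Gurpegui Ramón. $L_1$ minimum energy estimation of positive systems. arXiv preprint, October 2026.

[2] R. E. Mortensen. Maximum-likelihood recursive nonlinear filtering. *J. Optim. Theory Appl.* 2:386–394, 1968.

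[3] A. Rantzer. Explicit solution to Bellman equation for positive systems with linear cost. *Proc. 61st IEEE CDC*, 6154–6155, 2022.

[4] R. Schurig, D. Ohlin, A. Rantzer, E. Tegling, R. Findeisen. Model predictive control for constrained linear positive systems on graphs. arXiv:2605.28550, 2026.

[5] L.-P. Chaintron, L. Mertz, P. Moireau, H. Zidani. Constrained non-linear estimation and links with stochastic filtering. arXiv:2502.01200, 2025.

[6] D. Ohlin, A. Rantzer, E. Tegling. Positive observers revisited. arXiv:2603.22924, 2026.

[7] C. Briat, M. Khammash. Interval peak-to-peak observers for continuous- and discrete-time systems with persistent inputs and delays. arXiv:1511.07888, 2015.

[8] R. T. Rockafellar. State constraints in convex control problems of Bolza. *SIAM J. Control* 10:691–715, 1972.

[9] E. Shindin, G. Weiss. Symmetric strong duality for a class of continuous linear programs with constant coefficients. arXiv:1403.0112, 2014.

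[10] D. C. Fraser, J. E. Potter. The optimum linear smoother as a combination of two optimum linear filters. *IEEE Trans. Automat. Control* 14:387–390, 1969.

[11] J. E. Bobrow, S. Dubowsky, J. S. Gibson. Time-optimal control of robotic manipulators along specified paths. *Int. J. Robotics Res.* 4(3):3–17, 1985.

[12] J. M. Harrison, M. I. Reiman. Reflected Brownian motion on an orthant. *Ann. Probab.* 9:302–308, 1981.

[13] O. L. Mangasarian. Linear complementarity problems solvable by a single linear program. *Math. Programming* 10:263–270, 1976.

[14] R. W. Cottle, J.-S. Pang. A least-element theory of solving linear complementarity problems as linear programs. *Math. Oper. Res.* 3:155–170, 1978.

[15] A. Berman, R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences.* SIAM, 1994.

[16] M. Sion. On general minimax theorems. *Pacific J. Math.* 8:171–176, 1958.
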